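# TIGHT WORST-CASE RATES FOR SERVING UNDER CREATOR EXPOSURE TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that promises concentration ceilings and per-user entropy floors must meet them on the exposure it delivers. Certificates for the Constrained Welfare Occupancy Program (CWOP) do so by freezing a policy for $N$ requests, at a utility cost of about $N^{-1/2}$. We determine how much a fully adaptive server can improve on this rate, in the worst case over bounded scores. We assume single-item requests, drawn independently from a known law on $U\ge2$ types, and strictly feasible targets. Regret is measured per request against a clairvoyant that obeys the same targets. The optimal exponent is exactly $1/2+2^{-U-1}$, so no exponent above $1/2$ holds for all platforms. In the lower bound, a chain of entropy floors takes repeated square roots of traffic noise. The platform is fixed, and a single score depends on $N$. With $k\ge1$ nonlinear targets, we obtain the exact worst-case order $N^{-1/2-2^{-k-1}}(\log N)^{1-2^{-k}}$. For concentration ceilings alone, the order is $N^{-3/4}$.

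## 1 INTRODUCTION

Exposure targets are set in advance but audited on random traffic. Anonymous (2027) formulate CWOP, which maximizes utility under a Herfindahl–Hirschman (HHI) ceiling, a cap on each creator's share, and an entropy floor for each request type. They certify finite windows using safety margins of order $N^{-1/2}$, up to logarithms. Feedback can move the scores arbitrarily between windows, and their guarantee holds uniformly over scores.

Their necessity result (Proposition 2) concerns one share cap under independent sampling from a frozen policy. They note that quotas or dependent allocations might fluctuate less. Results on online allocation support this hope: with finitely many types and linear constraints, adaptive policies have regret $O(1/N)$ per request.

We show that this rate does not extend to CWOP uniformly over scores. Entropy and HHI are curved, so a slack of size $t$ permits a reallocation of size $\sqrt t$. A capped creator can pass that reallocation to another user, whose floor amplifies it again. Eventually the best plan depends so strongly on the last requests that no server can follow it.

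We make three contributions.

- **Lower bounds for every server.** We construct fixed platforms on which every server, with probability at least $2/5$, violates a target or loses the amount in Table 1. Only one score varies with $N$ (Section 3).
- **A matching server.** A deterministic server attains these rates with $O(\log N)$ replanning steps. It needs strict feasibility and no nondegeneracy condition (Section 4).
- **A cost specific to joint control.** On our main example, the ceilings alone or the floors alone admit regret $O(1/N)$. Together they force $\Omega(N^{-1/2-2^{-U-1}})$ (Section 4.3).

Table 1: Regret per request, in the worst case over bounded scores, at a fixed failure probability $\delta\le1/3$. Targets are strictly feasible, and constants depend on the platform.

| Class of platforms | Upper bound on every platform | Lower bound on some platform |
|---|---|---|
| $U\ge2$ request types | $N^{-1/2-2^{-U-1}}\log N$ | $N^{-1/2-2^{-U-1}}$ |
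| $k\ge1$ curved targets | $N^{-1/2-2^{-k-1}}(\log N)^{1-2^{-k}}$ | the same order |
| Ceilings only | $N^{-3/4}$ | the same order |
| Caps only, or floors only | $N^{-1}$ | none claimed |

**Related work.** Bounded total regret is known for finite-type linear problems (Jasin & Kumar, 2012; Arlotto & Gurvich, 2019; Bumpensanti & Wang, 2020; Vera & Banerjee, 2021; Li & Zhang, 2026). The closest nonlinear results are those of Balseiro & Xia (2022) for Hölder-mean welfare and Banerjee & Freund (2025) under geometric conditions on the offline problem. General convex constraints admit square-root guarantees (Agrawal & Devanur, 2015), and growth conditions give faster rates for regularized allocation (Ma et al., 2022).

Known polynomial lower bounds against a clairvoyant use a type whose probability shrinks with the horizon (Arlotto & Gurvich, 2019), or continuous distributions with little mass near a cutoff (Besbes et al., 2022; Zhang, 2026). Like them, we exploit the fluctuation of late requests. Our request law, however, is fixed and finite, and the constraints determine the exponent. Repeated square roots also appear in error bounds for convex systems that lack a strictly feasible point (Wang & Pang, 1994; Sturm, 2000). Here they govern the optimal plan of a strictly feasible system.

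## 2 Preliminaries and Problem Formulation

### 2.1 Occupancies and Targets

A *platform* consists of $U\ge2$ request types with probabilities $q_u>0$, finite nonempty candidate sets of sizes $K_u$, and targets $(\eta,\kappa,h_0)$. An *occupancy* is a nonnegative array $d=(d_{u,c})$ on eligible type–creator pairs, with total mass one. Write
$$(Pd)_u=\sum_c d_{u,c},\qquad R_c(d)=\sum_u d_{u,c},\qquad S_u(d)=d_u/(Pd)_u .$$
The *compliant* occupancies form the compact convex set
$$\mathcal F=\Big\{d:\ \sum_cR_c(d)^2\le\eta,\quad \max_cR_c(d)\le\kappa,\quad H(S_u(d))\ge h_0\text{ whenever }(Pd)_u>0\Big\},$$
where $H$ is entropy in nats. Scores $r_{u,c}\in[-1,1]$ give utility $W(d)=\sum r_{u,c}d_{u,c}$. The best utility for type frequencies $p$ is the concave function
$$V(p)=\max\{W(d):d\in\mathcal F,\ Pd=p\}.$$
The single-item CWOP optimum is $V(q)$. We keep the Slater condition of Anonymous (2027).

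**Assumption 1 (Strict witness).** Some occupancy $d^0$ with $Pd^0=q$ meets every target strictly.

The HHI ceiling is *curved* if $\eta<\min\{\kappa,1\}$. Otherwise it is redundant, because HHI is at most the largest share. The floor of type $u$ is *curved* if $K_u\ge3$ and $h_0>0$. All other targets are linear or vacuous. The *depth* of a platform is the smaller of $U$ and its number of curved targets.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes constants that depend only on the platform and may change between occurrences.

### 2.2 Servers and Regret

A window contains $N$ independent requests with law $q$. A *server* knows the platform, the scores and $N$. It assigns each request to one eligible creator on arrival, using the past and any independent randomness. Let $\widehat d$ be the delivered occupancy and $\widehat p=P\widehat d$. The server is *$\delta$-safe* if $\Pr(\widehat d\notin\mathcal F)\le\delta$. Define
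$$\mathrm{Loss}=\big(V(\widehat p)-W(\widehat d)\big)\mathbf 1\{\widehat d\in\mathcal F\},\qquad 
\mathrm{Reg}_N(\delta)=\sup_r\ \inf_{\delta\text{-safe servers}}\mathbb E\,\mathrm{Loss}.$$
Violating windows have zero loss by convention.

**Relation to the planned optimum.** Under Assumption 1, every $\delta$-safe server satisfies
$$V(q)-\mathbb E\,W(\widehat d)\ \ge\ \mathbb E\,\mathrm{Loss}-C\delta \tag{1}$$
(Appendix B.1). For $\delta\le1/N$, our lower bounds therefore also apply to the utility cost studied by Anonymous (2027). Our upper bounds concern regret only. When $V$ has a kink at $q$, even a clairvoyant can fall short of $V(q)$ by order $N^{-1/2}$, as in degenerate linear allocation (Bumpensanti & Wang, 2020). Regret isolates the part of the cost that serving decisions can affect.

## 3 Limits of Adaptive Serving

### 3.1 Why Do Entropy Floors Amplify Noise?

The *chain platform* has creators $e_0,\dots,e_U$ and $f_1,\dots,f_U$. Type $i$ has the three candidates $(e_{i-1},e_i,f_i)$. Set
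$$h_0=H(\tfrac12,\tfrac14,\tfrac14),\qquad \eta=\kappa,\qquad q_1=2\kappa,\qquad q_{i+1}=2\kappa-q_i/2, \tag{2}$$
with $\kappa$ chosen so that $\sum_iq_i=1$. Creators $e_0,\dots,e_{U-1}$ have score 1, creator $e_U$ has a small score $\epsilon>0$, and the others have score 0. For $U=2$, this gives five creators, $q=(2/3,1/3)$ and $\kappa=1/3$.

If every type receives $(\frac12,\frac14,\frac14)$, all floors are tight and all creators with score 1 are at the cap. Now give type 1 extra traffic of size $\sigma$. Creator $e_0$ cannot absorb it, so type 1 gains entropy slack of order $\sigma$. This slack lets it shift mass of order $\sigma^{1/2}$ from $f_1$ to $e_1$.

That shift displaces type 2 from $e_1$, which gives type 2 slack of order $\sigma^{1/2}$ and permits a shift of order $\sigma^{1/4}$. At the end of the chain, $e_U$ gains exposure of order $\sigma^{2^{-U}}$.

### 3.2 Lower Bounds for Every Server

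**Theorem 1 (Unavoidable regret).** *There are platforms satisfying Assumption 1 of each of the following kinds, with the stated $\beta_N$:*

*(a) for every $U\ge2$, the chain platform, with $\beta_N=(\sqrt N)^{1-2^{-U}}$;*

*(b) for every $k\ge1$, a platform with $2k$ types and $k$ curved targets, with $\beta_N=(\sqrt N\log N)^{1-2^{-k}}$;*

*(c) a platform with two types, four creators and only an HHI ceiling, with $\beta_N=N^{1/4}$.*

*Each platform has a constant $c>0$ and, for every sufficiently large $N$, a score array under which every server satisfies*
$$\Pr\big(\widehat d\notin\mathcal F\ \text{ or }\ \mathrm{Loss}\ge c\beta_N/N\big)\ge2/5 .$$
*Only one score depends on $N$. In particular, $\mathrm{Reg}_N(\delta)\ge c\beta_N/(15N)$ for $\delta\le1/3$.*

**Proof idea.** Changing the type of one request moves the ideal count of the last creator by order $\beta_N$. The final $m$ requests therefore move it by about $\beta_N\sqrt m$, while the server can change the actual count by at most $m$. Taking $m$ to be a small multiple of $\beta_N^2$ leaves order $\beta_N^2$ misplaced impressions. With $\epsilon\asymp1/\beta_N$, each costs at least $\epsilon$, whether the server overshoots or undershoots (Appendix A).

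## 4 A Matching Server and Its Utility Cost

### 4.1 Stability of Optimal Plans

Mixing the witness with a little uniform exposure makes all its entries positive and keeps it strict. We may therefore fix $\varrho\in(0,1]$ such that
$$d^0+w\in\mathcal F\quad\text{whenever the entries of $w$ sum to zero and }\|w\|\le3\varrho. \tag{3}$$
Use the first $U-1$ coordinates on the hyperplane $\sum_up_u=1$. Let $\mathcal B$ be a cube in these coordinates, centered at $q$, with diameter at most $\varrho$ in $\mathbb R^U$ and with $q_u/2\le p_u\le2q_u$ throughout.

Fix an optimizer $d^*$ for $V(q)$. For $p\in\mathcal B$, let $D(p)$ be the optimizer for $V(p)$ nearest to $d^*$. Extend $D$ to the hyperplane by first clipping $p$ to $\mathcal B$. Put $\ell(x)=\log(e+1/x)$ if some floor is curved, and $\ell(x)=1$ otherwise.

**Proposition 1 (One square root per curved target).** *Under Assumption 1, let the depth be $k$ and put $\alpha=2^{-k}$. For all scores, all $x>0$ and all $p$ with $\|p-q\|\le x$,*
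$$\|D(p)-d^*\|\le C\,x^{\alpha}\ell(x)^{1-\alpha}.$$

The constant does not depend on the scores. For $k=0$, this is the Lipschitz stability of linear programs (Mangasarian & Shiau, 1987). Appendix B.2 extends the exchange method of Cook et al. (1986) to curved targets.

### 4.2 Guarded Replanning

The server replans on a geometric schedule, as in Jasin & Kumar (2012), and serves the largest remaining quota, as in Vera & Banerjee (2021). It adds a guard: replanning stops as soon as a new plan is too far away to reach.

Safety comes from witness mixing, following Anonymous (2027). Let $(Lv)_{u,c}=v_u/K_u$. For a reserve $\xi\in[0,\varrho]$, a plan $d$ and frequencies $p$, define
$$\Phi(d,p)=(1-\theta)d+\theta\big[d^0+L(Pd-q)\big]+L(p-Pd),\qquad
\theta=\min\Big\{1,\frac{\|p-Pd\|+\xi}{2\varrho}\Big\}.$$
Let $Y_t$ count the type–creator pairs among the first $t$ requests. Fix integer vectors $\nu_m$ with sum $m$ and $|\nu_{m,u}-mq_u|<1$. The forecast after $t$ requests is $p_t=(PY_t+\nu_{N-t})/N$, so $p_N=\widehat p$.

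**Algorithm 1 (Guarded replanning).** The parameters are $\gamma>0$ and $\xi$. Start with $d=d^*$. For $t=0,\dots,N-1$:

1. Put $m=N-t$. If replanning has not stopped and $m\le N/2$ is a power of two, compute $D(p_t)$. Set $d\leftarrow D(p_t)$ if $N\|D(p_t)-d\|\le\gamma m$, and otherwise stop replanning permanently.
2. Set the quota $Z_t=N\Phi(d,p_t)$.
3. Observe the next type $u$ and serve a candidate $c$ maximizing $(Z_t-Y_t)_{u,c}$.

**Theorem 2 (Regret of guarded replanning).** *Under Assumption 1, let the depth be $k$. Put $\lambda_N=\log N$ if some floor is curved, and $\lambda_N=1$ otherwise. For $\delta\in(0,1)$ and $N\ge C\log(2/\delta)$, there are parameters $\gamma,\xi$ such that, for every score array, Algorithm 1 is $\delta$-safe and*
$$\mathbb E\,\mathrm{Loss}\le\frac CN\Big[(\sqrt N\lambda_N)^{1-2^{-k}}+\log(2/\delta)\Big].$$

**Proof idea.** The guard keeps the quota reachable, so the final counts miss it by $O(1)$ impressions in expectation. Stopping with $m$ requests left costs about $\sqrt m$ in total utility. Proposition 1 bounds the range of $D$, and $D$ reverses direction only boundedly often along a line. Forecasts at which $D$ changes abruptly are therefore rare. A covering argument sums their cost over all replanning times without losing a logarithm (Appendices B.3–B.4).

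**Adaptive windows.** Suppose the scores of $J$ successive windows depend arbitrarily on earlier history. Apply Theorem 2 conditionally in each window, with failure probability $\delta/J$. All windows then comply with probability at least $1-\delta$, and so does their pooled exposure by convexity.

### 4.3 Optimal Rates and the Cost of Joint Control

**Corollary 1 (Worst-case rates).** *Under Assumption 1 and for fixed $\delta\in(0,1/3]$, $\mathrm{Reg}_N(\delta)$ obeys the bounds in Table 1. On the chain platform, removing either the floors or both ceilings reduces it to $O(1/N)$.*

*Proof.* The first three rows combine Theorem 2 with parts (a), (b) and (c) of Theorem 1. A platform with caps only has depth zero, as does the chain without floors, since $\eta=\kappa$ there.

Without ceilings, the program separates by type, and the rows $p_uS_u(d^*)$ are optimal at $p$. Proposition 1 then holds with $\alpha=1$. The proof of Theorem 2 uses the depth only through that proposition, so it gives $O(1/N)$. □

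## 5 Conclusion

Adaptive serving improves the worst-case regret exponent of CWOP from $1/2$ to $5/8$ with two request types, $9/16$ with three, and $1/2+2^{-U-1}$ in general. No server does better. The exponent $1/2$ is thus the best that holds across all platforms, even when independent sampling is replaced by arbitrary online control.

These rates are asymptotic for a fixed platform, and their constants depend on $U$. The hard scores contain a near tie that shrinks with $N$. We claim no lower bound for a single score array as $N\to\infty$. The server solves its convex programs exactly, and the analysis does not cover slates or an unknown request law.

## REFERENCES

S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

Anonymous. Controlling creator exposure under recommendation feedback. Under review at ICLR, 2027.

A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 2019.

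K. M. R. Audenaert. A sharp continuity estimate for the von Neumann entropy. *Journal of Physics A*, 40(28), 2007.

S. R. Balseiro and S. Xia. Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447, 2022.

S. Banerjee and D. Freund. Good prophets know when the end is near. *Management Science*, 2025.

O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078, 2022.

H. Brezis, J. Van Schaftingen, and P.-L. Yung. A surprising formula for Sobolev norms. *PNAS*, 118(8), 2021.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

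A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2), 2012.

M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399, 2022.

O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 25(3), 1987.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4), 2000.

A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.

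T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31, 1994.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9(4), 1996.

J. Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.

## A Lower Bounds: Proof of Theorem 1

### A.1 From a Sensitive Plan to Regret

Put $\sigma=N^{-1/2}$. Each construction specifies an eligible pair $o$, two distinct types $u_-,u_+$, and a function $\zeta(p)=\pm(p_u-q_u)$ for some type $u$. A dot denotes the derivative when request mass moves from $u_-$ to $u_+$ at unit rate. For $A\ge1$, define the convex set
$$\Omega_A=\Big\{p:\ \sum_up_u=1,\quad\|p-q\|\le A\sigma,\quad\zeta(p)\ge\sigma/A\Big\}.$$
In this appendix, asymptotic notation is uniform over $\Omega_A$, with constants depending on $A$ and the platform.

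**Lemma 1 (Late fluctuations).** *Let $\beta_N\to\infty$ and $\beta_N=o(\sqrt N)$. Suppose that for every large $A$ there is $c_A>0$ such that, for all large $N$, some score array and some smooth function $y$ satisfy the following on $\Omega_A$:*

*(i) $V(p)-W(d)\ge c_A\beta_N^{-1}|d_o-y(p)|$ for every $d\in\mathcal F$ with $Pd=p$;*

*(ii) $|\dot y(p)|\ge c_A\beta_N$.*

*Then the probability bound of Theorem 1 holds.*

*Proof.* By the central limit theorem, we can fix $A$ so that $\Pr(\widehat p\in\Omega_A)\ge0.48$ for large $N$. Let $m=\lceil a^2\beta_N^2\rceil$, with $a>0$ chosen below. Then $m\to\infty$ and $m=o(N)$.

Condition on the server's randomness, the first $N-m$ requests, and the last $m$ requests with the labels $u_-$ and $u_+$ merged. With probability $1-o(1)$, at least $m(q_{u_-}+q_{u_+})/2$ of the last requests carry the merged label. The number $X$ of those with type $u_+$ is conditionally binomial, and each of its values then has probability at most $C/\sqrt m$.

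The conditioning fixes the number $Y$ of times pair $o$ is served in the first $N-m$ requests. Hence $N\widehat d_o\in[Y,Y+m]$. By (ii) and convexity of $\Omega_A$, distinct values of $X$ with $\widehat p\in\Omega_A$ give values of $Ny(\widehat p)$ at least $c_A\beta_N$ apart. Therefore
$$\Pr\big(\widehat p\in\Omega_A,\ Ny(\widehat p)\in[Y-m,Y+2m]\big)\le\frac C{\sqrt m}\Big(1+\frac{3m}{c_A\beta_N}\Big)+o(1)=\frac{3Ca}{c_A}+o(1).$$
Choose $a$ so that $3Ca/c_A\le0.05$. For large $N$, with probability at least $2/5$, we have $\widehat p\in\Omega_A$ and $|\widehat d_o-y(\widehat p)|\ge m/N$. If such a window complies, (i) gives $\mathrm{Loss}\ge c_Aa^2\beta_N/N$. □

All three constructions verify (i) in the same way. We exhibit a compliant reference plan $d^{\rm ref}$ at $p$ and gains $b_1,\dots,b_n\ge1$ with product $b\asymp\beta_N$. Neither depends on $\epsilon$. For every compliant $d$ at $p$, we find $g_i\ge0$ and $\omega_i\in\mathbb R$, with $\omega_0=0$, such that
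$$\omega_i\le b_i(\omega_{i-1}+g_i),\qquad W(d^{\rm ref})-W(d)=\sum_ig_i-\epsilon\omega_n,\qquad|\omega_n|=|d_o-d^{\rm ref}_o|. \tag{4}$$
Induction gives $\omega_n\le b\sum_ig_i$. Set $\epsilon=1/(2\sup_{\Omega_A}b)\asymp1/\beta_N$. Then $\sum_ig_i\ge2\epsilon\max\{\omega_n,0\}$, so the utility difference is at least $\epsilon|\omega_n|$. This proves (i) with $y=d^{\rm ref}_o$.

### A.2 Three Entropy Facts

For a row of masses $x$ with total $\bar x$, the floor reads $G(x)\ge0$, where
$$G(x)=\sum_cx_c\log(\bar x/x_c)-h_0\bar x$$
is concave. Let $x$ be positive with $G(x)=0$, and fix a candidate $f$. If $x+\Delta$ has the same total and meets the floor, the tangent inequality gives
$$\sum_c\Delta_c\log(x_c/x_f)\le0. \tag{5}$$
If $x$ varies smoothly with $G(x)=0$, differentiation gives
$$\sum_c\dot x_c\log(x_c/x_f)=\dot{\bar x}\,\big(\log(\bar x/x_f)-h_0\big). \tag{6}$$

Finally, replacing two equal masses $(\mu,\mu)$ by $(\mu+s,\mu-s)$ lowers $G$ by a strictly increasing function of $s\in(0,\mu)$. This function is $s^2/\mu+O(s^4)$ when $\mu$ is bounded away from zero. So if the equal split has small slack $G>0$, a unique $s\asymp\sqrt G$ makes the floor tight. It depends smoothly on the masses by the implicit function theorem. We call it the *tight split*.

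### A.3 Part (a): The Chain

**Witness.** The recursion (2) gives $q_i\in[\kappa,2\kappa]$ and $q_i/4+q_{i+1}/2=\kappa$. Serve $(\frac38,\frac14,\frac38)$ to every type. Its entropy exceeds $h_0$. Every share is at most $7\kappa/8$, and hence so is HHI. Assumption 1 holds.

**Reference plan.** Take $o=(U,e_U)$, $u_-=2$, $u_+=1$ and $\zeta=p_1-q_1$. Put $y_0=0$. Successively, let type $i$ give $(e_{i-1},e_i,f_i)$ the masses
$$x_i=\kappa-y_{i-1},\qquad y_i=\mu_i+s_i,\qquad z_i=\mu_i-s_i,$$
where $2\mu_i=p_i-x_i$ and $s_i$ is the tight split.

To see that this is well defined, put $t_i=p_i/2-x_i$, so $t_1=\zeta/2\asymp\sigma$. If $0<t_i=o(1)$, the equal split has slack $(1+o(1))t_i\log2$. Thus $s_i\asymp\sqrt{t_i}$, and
$$t_{i+1}=s_i+t_i/2+O(\sigma)\sim s_i.$$
By induction, $s_i\asymp\sigma^{2^{-i}}$. Creators $e_0,\dots,e_{U-1}$ are at the cap, and all other shares are at most $\kappa/2+o(1)$. The plan is therefore compliant. Define
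$$b_i=\frac{\log(x_i/z_i)}{\log(y_i/z_i)}\asymp\frac1{s_i},\qquad\text{so that}\qquad b\asymp\sigma^{-(1-2^{-U})}=\beta_N .$$

**Condition (i).** Let a compliant plan give $x_i-\tau_i$ to $(i,e_{i-1})$ and $y_i+\omega_i$ to $(i,e_i)$. By (5), $\omega_i\le b_i\tau_i$. The unused capacity of $e_{i-1}$ is $g_i=\tau_i-\omega_{i-1}\ge0$. The plan loses $\sum_ig_i$ on the creators with score 1 and gains $\epsilon\omega_U$ on $e_U$. This is (4).

**Condition (ii).** We have $\dot x_i=-\dot y_{i-1}$, $\log(x_i/z_i)\to\log2$ and $\log(p_i/z_i)-h_0\to\frac12\log2$. Hence (6) gives
$$\dot y_i=b_i\big(\dot y_{i-1}+(\tfrac12+o(1))\dot p_i\big).$$
Thus $\dot y_1\sim b_1/2\to\infty$. Since $|\dot p_i|\le1$, it follows that $\dot y_U\sim b/2$. □

### A.4 Part (b): The Logarithm Is Necessary

A mass $t$ on a previously unused candidate yields slack of order $t\log(1/t)$. This construction uses that effect at every link.

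**Platform.** Let $h_0=H(0.8,0.1,0.1)<\log2$, and let $\pi\in(\frac12,1)$ solve $H(\pi,1-\pi)=h_0$. For $i=1,\dots,k$, a main type $i$ has candidates $(a_i,e_{i-1},e_i,f_i)$, and a helper type $i'$ has candidates $(e_{i-1},f_i')$. Set
$$\eta=\kappa,\qquad q_i=5\kappa/4,\qquad \pi q_{1'}=\kappa,\qquad\pi q_{i'}=7\kappa/8\quad(i\ge2),$$
with $\kappa$ normalizing $q$. Exactly $k$ targets are curved. Serving $(0.7,0,0.1,0.2)$ to main types and $(\frac12,\frac12)$ to helpers meets every target strictly, because $\pi>\frac12$.

Pairs $(i,a_i)$ and $(i',e_{i-1})$ have score 1. The pair $o=(k,e_k)$ has score $-\epsilon$, and all others have score 0. Take $u_-=1'$, $u_+=1$ and $\zeta=q_{1'}-p_{1'}$.

**Reference plan.** Helper $i'$ gives $\pi p_{i'}$ to $e_{i-1}$, the most its floor allows, and the rest to $f_i'$. With $y_0=0$, main type $i$ uses the masses
$$\kappa,\qquad t_i=\kappa-\pi p_{i'}-y_{i-1},\qquad y_i=\mu_i-s_i,\qquad z_i=\mu_i+s_i,$$
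where $2\mu_i=p_i-\kappa-t_i$ and $s_i$ is the tight split.

Here $t_1=\pi\zeta\asymp\sigma$. Suppose that $t_i$ is at least of order $\sigma$ and at most a fixed negative power of $N$. The equal split then has slack
$$t_i\log(1/t_i)+O(t_i+\sigma)\asymp t_i\log N.$$
Thus $s_i\asymp\sqrt{t_i\log N}$ and $t_{i+1}=s_i+t_i/2+O(\sigma)\sim s_i$. Induction gives $s_i\asymp\sigma^{2^{-i}}(\log N)^{1-2^{-i}}$.

The creators $a_i$ and $e_{i-1}$ are at the cap, and the others are below it for large $N$. The plan is compliant. Define
$$b_i=\frac{\log(z_i/t_i)}{\log(z_i/y_i)}\asymp\frac{\log N}{s_i}\asymp\frac{s_i}{t_i},\qquad\text{so that}\qquad b\asymp\frac{s_k}{\sigma}\asymp\beta_N .$$

**Condition (i).** In a compliant plan, let helper $i'$ give $\pi p_{i'}-g_i'$ to $e_{i-1}$. Let main type $i$ give $\kappa-g_i''$, $t_i+\tau_i$ and $y_i-\omega_i$ to its first three candidates. The helper's floor gives $g_i'\ge0$. The caps give $g_i''\ge0$ and $\tau_i\le\omega_{i-1}+g_i'$. By (5), for large $N$,
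$$\omega_i\log(z_i/y_i)\le\tau_i\log(z_i/t_i)+g_i''\log(\kappa/z_i)\le(\tau_i+g_i'')\log(z_i/t_i).$$
Hence (4) holds with $g_i=g_i'+g_i''$.

**Condition (ii).** The right side of (6) is bounded, so $-\dot y_i=b_i\big(\dot t_i+O(1/\log N)\big)$. Since $\dot t_1=\pi$ and $\dot t_{i+1}=-\dot y_i$, we obtain $-\dot y_k\sim\pi b$. □

### A.5 Part (c): The HHI Ceiling Alone

Let $q=(\frac12,\frac12)$ and $(\eta,\kappa,h_0)=(\frac38,1,0)$. Type 1 has two creators with scores $(\epsilon,0)$. Type 2 has two other creators with scores $(1,0)$. Uniform serving has HHI $1/4$ and is a strict witness.

Take $u_-=2$, $u_+=1$ and $\zeta=p_1-\frac12$. Write an occupancy as $(p_1/2+s,\ p_1/2-s,\ p_2-g,\ g)$, and let $o$ be its first entry. Expanding HHI shows that it complies exactly when
$$s^2\le s_*^2+g(p_2-g),\qquad s_*=\tfrac12\sqrt{\zeta-3\zeta^2}.$$
The reference plan has $s=s_*$ and $g=0$. Compliance implies $g\ge s^2-s_*^2\ge2s_*(s-s_*)$. Thus (4) holds with $n=1$, $\omega_1=s-s_*$ and $b=1/(2s_*)\asymp N^{1/4}$. Finally, $y=p_1/2+s_*$ satisfies $\dot y\sim b/4$, which is (ii). □

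## B Serving Guarantees and Proofs

### B.1 Properties of the Quota Map

We have $PLv=v$ and $\|Lv\|\le\|v\|$. For $d\in\mathcal F$ with $Pd\in\mathcal B$, the following hold with constants independent of $\xi$.

- **(Q1)** $P\Phi(d,p)=p$ and $\|\Phi(d,p)-d\|\le C(\|p-Pd\|+\xi)$.
- **(Q2)** $\|\Phi(d,p)-\Phi(d',p')\|\le C_1(\|d-d'\|+\|p-p'\|)$ for any other such pair $(d',p')$.
- **(Q3)** If $p\in\mathcal B$, then $\Phi(d,p)+w\in\mathcal F$ for every $w$ with zero sum and $\|w\|\le\xi$.

The first two follow from the definition, since $\theta$ is bounded and Lipschitz. Property (Q3) is trivial if $\theta=0$. Otherwise $\theta=(\|p-Pd\|+\xi)/(2\varrho)$, and
$$\Phi+w=(1-\theta)d+\theta\Big[d^0+L(Pd-q)+\frac{L(p-Pd)+w}{\theta}\Big].$$
The bracket is within $3\varrho$ of $d^0$, so (3) and convexity apply.

By (3), $V$ is defined on $\mathcal B$. Properties (Q1) and (Q3) with $\xi=0$ show that it is $C$-Lipschitz there, uniformly over scores. Being concave, $V$ has an affine majorant $\bar V$ with slope at most $C$ and $\bar V(q)=V(q)$. The variable $\bar V(\widehat p)-W(\widehat d)$ is at least $\mathrm{Loss}$ on compliant windows and at least $-C$ on the others. Taking expectations proves (1).

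### B.2 Proof of Proposition 1

We use Hoffman's bound (Hoffman, 1952): if $\{z:Mz\le b\}$ is nonempty, its distance from any $z_0$ is at most $C_M\|(Mz_0-b)_+\|$, where $C_M$ depends only on $M$.

Since $D$ is bounded and clipping is Lipschitz, we may assume $p\in\mathcal B$ and $x\le1$. Put $d'=D(p)$, $v=d'-d^*$ and $\bar d=(d'+d^*)/2$. Each curved target $j$ depends only on a linear image $B_jd$. This is the row $d_u$ for a floor and $R(d)$ for HHI. Let $\mathcal P$ be the polytope of occupancies meeting the linear targets.

**Claim.** *Let $T$ be a set of curved targets, and put $\varepsilon=\max\{x,\max_{j\in T}\|B_jv\|\}$. Either $\|v\|\le C\varepsilon$, or some curved target $j\notin T$ has $\|B_jv\|^2\le C\varepsilon\ell(x)$.*

Consider the linear system
$$Pz=Pv,\qquad B_jz=B_jv\quad(j\in T),\qquad d^*+z\in\mathcal P,\qquad d'-z\in\mathcal P .$$
Its matrix depends only on the platform and $T$, and $z=v$ solves it. The point $v/2$ meets the last two conditions and violates the equations by $O(\varepsilon)$. Hoffman's bound gives a solution $z=v/2+w$ with $\|w\|\le C\varepsilon$.

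Put $d^+=d^*+z=\bar d+w$ and $d^-=d'-z=\bar d-w$. Both lie in $\mathcal P$, with $Pd^+=p$ and $Pd^-=q$. For $j\in T$, we have $B_jd^+=B_jd'$ and $B_jd^-=B_jd^*$, so both meet target $j$.

For the HHI ceiling, the parallelogram identity gives
$$\|R(d^\pm)\|^2\le\eta-\|R(v)\|^2/4+C\varepsilon.$$

For a floor, $S_u(\bar d)$ is a mixture of $S_u(d^*)$ and $S_u(d')$ with weights in $[\frac13,\frac23]$. Entropy is 1-strongly concave, so
$$H(S_u(\bar d))\ge h_0+\|S_u(d')-S_u(d^*)\|^2/9.$$
Also $\|v_u\|\le\|S_u(d')-S_u(d^*)\|+x$ and $\|S_u(d^\pm)-S_u(\bar d)\|\le C\varepsilon$. On a fixed alphabet, distributions at distance $O(\varepsilon)$ have entropies differing by $O(\varepsilon\log(e+1/\varepsilon))$ (Audenaert, 2007). Since $\varepsilon\ge x$,
$$H(S_u(d^\pm))\ge h_0+\|v_u\|^2/18-C\varepsilon\ell(x).$$

If the second alternative of the claim fails for a large enough constant, both $d^+$ and $d^-$ are therefore compliant. Their utilities sum to $V(p)+V(q)$, so each is optimal for its frequencies. Since $d'$ is the optimizer at $p$ nearest to $d^*$,
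$$\|v\|\le\|z\|\le\|v\|/2+C\varepsilon .$$
This proves the claim.

**Iteration.** Start with $T=\emptyset$, and add a target supplied by the claim until $\|v\|\le C\varepsilon$. The successive values of $\varepsilon$ are bounded and satisfy $\varepsilon_0=x$ and $\varepsilon_{i+1}\le C\sqrt{\varepsilon_i\ell(x)}$. Hence
$$\varepsilon_i\le C\ell(x)\big(x/\ell(x)\big)^{2^{-i}}.$$
The process ends once $T$ contains all curved targets. It also ends once $|T|=U$, because $v$ is determined linearly by its $U$ rows, or by $U-1$ rows and $R(v)$. It thus takes at most $k$ steps. As $x/\ell(x)\le1$, the proposition follows. □

### B.3 Proof of Theorem 2: Tracking and Safety

Let $d_t$ be the plan used in $Z_t$. Put $d_N=d_{N-1}$ and $Z_N=N\Phi(d_N,\widehat p)$. Choose $\gamma>0$ with $3C_1\gamma\le\min_uq_u/K_u$, and define
$$\Lambda=\max_{0\le t\le N}\big(N\|\widehat p-p_t\|-\gamma(N-t)\big)\ge0 .$$
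Each coordinate of $N(\widehat p-p_{N-m})$ is within one of a centered binomial with $m$ trials. Hoeffding's inequality, the bound $(\gamma m+x)^2/m\ge\gamma^2m+2\gamma x$, and a sum over $m$ give
$$\Pr(\Lambda>x)\le Ce^{-x/C}. \tag{7}$$
Likewise, $\Pr(\widehat p\notin\mathcal B)\le Ce^{-N/C}$.

**Tracking.** The guard and a geometric sum give $N\|d_N-d_t\|\le2\gamma(N-t)$. By (Q2),
$$\|Z_N-Z_t\|\le3C_1\gamma(N-t)+C_1\Lambda.$$
Row $u$ of $Z_t-Y_t$ sums to $\nu_{N-t,u}\ge q_u(N-t)-1$. If request $t+1$ is served on the pair $(u,c)$, the selection rule implies
$$Y_{t+1,u,c}\le Z_{t,u,c}-q_u(N-t)/K_u+2\le Z_{N,u,c}+C_1\Lambda+2 .$$
Apply this at the last service of each pair. When $\widehat p\in\mathcal B$, (Q3) gives $Z_N\ge0$, which covers the pairs never served. Since $Y_N$ and $Z_N$ have equal row sums,
$$\|Y_N-Z_N\|\le C_2(\Lambda+1)\qquad\text{when }\widehat p\in\mathcal B. \tag{8}$$

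**Safety.** Set $\xi=C_3\log(2/\delta)/N$. By (7), we can choose $C_3$ so that $\Pr(C_2(\Lambda+1)>N\xi)\le\delta/2$. For $N\ge C\log(2/\delta)$, we also have $\xi\le\varrho$ and $\Pr(\widehat p\notin\mathcal B)\le\delta/2$. Then (8) and (Q3) show that the server is $\delta$-safe.

**Loss.** The plan $d_N$ is optimal at $Pd_N\in\mathcal B$. When $\widehat p\in\mathcal B$, the Lipschitz bound on $V$, (Q1) and (8) give
$$N\,\mathrm{Loss}\le C\big(N\|\widehat p-Pd_N\|+N\xi+\Lambda+1\big).$$
Let $M$ be the largest power of two not exceeding $N/2$. There are three cases.

- If replanning never stops, $Pd_N$ is the clipped value of $p_{N-1}$. Then $N\|\widehat p-Pd_N\|\le C$.
- If it stops at $m=M$, then $\|D(p_{N-M})-d^*\|>\gamma/4$. Proposition 1 forces $\|p_{N-M}-q\|\ge1/C$, which has probability at most $Ce^{-N/C}$.
- If it stops at $m\le M/2$, then $d_N=D(p_{N-2m})$, and the event $E_m=\{N\|D(p_{N-m})-D(p_{N-2m})\|>\gamma m\}$ occurs.

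In the last case, put $\Delta_m=N(p_{N-m}-p_{N-2m})$. Then
$$N\|\widehat p-Pd_N\|\le C\|\Delta_m\|+CN\|\widehat p-p_{N-m}\|.$$
The last term is independent of $E_m$ and has mean at most $C\sqrt m$. Since $\mathrm{Loss}\le2$, the exponentially rare events contribute $O(1/N)$ to its mean. We conclude that
$$N\,\mathbb E\,\mathrm{Loss}\le C\log(2/\delta)+C\sum_m\mathbb E\big[(\|\Delta_m\|+\sqrt m)\mathbf 1_{E_m}\big], \tag{9}$$
where $m$ ranges over powers of two up to $M/2$.

### B.4 Proof of Theorem 2: Summing over Replanning Times

It remains to bound the sum in (9) by $C\beta$, where $\beta=(\sqrt N\lambda_N)^{1-\alpha}$ and $\alpha=2^{-k}$.

Put $n=U-1$, and identify integer vectors of a given sum with their first $n$ coordinates. Let $|\cdot|$ be the $\ell_1$ norm in these coordinates. Write $z\sim z'$ if two lattice points differ in exactly one coordinate. Define
$$F(z)=ND(z/N),\qquad\chi(z)=\frac{|z-Nq|}{\sqrt N},\qquad\Gamma(z,z')=\frac{\|F(z)-F(z')\|}{|z-z'|^2}.$$

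**Step 1: Variation along lines.** The real field with exponentiation is o-minimal (Wilkie, 1996). For any family of one-variable functions definable in it, there is an integer $C$ such that each member is monotone on each piece of a partition into at most $C$ points and intervals. This is the monotonicity theorem combined with uniform finiteness (van den Dries, 1998, Chapter 3).

The map $(r,d^*,p)\mapsto D(p)$ is definable, since compliance, optimality, nearest points and clipping are expressed by first-order formulas in polynomials and logarithms. On any segment, each entry of $D$ therefore has total variation at most $C$ times its range, uniformly over scores.

On $\{\chi\le j\}$, for $j\ge1$, Proposition 1 gives $\|F-Nd^*\|\le Cj\sqrt N\beta$. So the variation of $F$ along any axis-parallel lattice line in this set is at most $T_j=Cj\sqrt N\beta$.

**Step 2: Counting steep pairs.** This step is a discrete form of the covering argument of Brezis et al. (2021). Fix one such line and $s>0$. A pair with $\Gamma>s$ spans an interval $I$ on which the variation exceeds $s|I|^2$.

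Select these intervals greedily in order of decreasing length, keeping their interiors disjoint. The selected ones satisfy $\sum|I|^2\le T_j/s$. Every pair with $\Gamma>s$ lies in the threefold enlargement of a selected interval $I$, which contains at most $16|I|^2$ ordered lattice pairs. Thus at most $16T_j/s$ pairs have $\Gamma>s$.

Let $\psi(s)=\min\{s^2,\sqrt s\}$, so $\int_0^\infty\psi'(s)s^{-1}ds=3$. Integrating the count against $\psi'$ gives $\sum\psi(\Gamma)\le48T_j$ on the line. At most $C(j\sqrt N)^{n-1}$ axis-parallel lattice lines meet $\{\chi\le j\}$. With the weights $w(z,z')=N^{-n/2}e^{-\max\{\chi(z),\chi(z')\}}$, we obtain
$$\sum_{z\sim z'}w(z,z')\,\psi(\Gamma(z,z'))\le C\sum_{j\ge1}e^{-j}j^n\beta\le C\beta. \tag{10}$$

**Step 3: One replanning time.** A multinomial vector with $m\ge1$ trials and law $q$ takes a value $x$ with probability at most $Cm^{-n/2}e^{-\|x-mq\|^2/(Cm)}$. When every $x_u\ge mq_u/2$, this follows from Stirling's formula and Pinsker's inequality. Otherwise it follows from the bound $e^{-m\,\mathrm{KL}(x/m\|q)}$ and Pinsker's inequality, because the divergence is then bounded away from zero.

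The vectors $X=Np_{N-2m}$ and $\Delta_m$ are independent shifted multinomials, with $N-2m\ge N/2$ and $m$ trials. Their means are $Nq+O(1)$ and $O(1)$. Hence
$$\Pr(X=z)\le CN^{-n/2}e^{-\chi(z)},\qquad\Pr(\Delta_m=h)\le Cm^{-n/2}e^{-3|h|/\sqrt m}.$$

Move from $X$ to $X+\Delta_m$ one coordinate at a time. On $E_m$, some step $(z,z')$ has $\|F(z)-F(z')\|>\gamma m/n$. Given $\Delta_m=h$, the $i$th step can equal $(z,z')$ only if $h_i=z_i'-z_i$. It then does so with probability at most $Cw(z,z')e^{|h|/\sqrt m}$, because this fixes $X$ at a point within $|h|$ of both $z$ and $z'$.

Also $\|\Delta_m\|+\sqrt m\le C\sqrt m\,e^{|h|/\sqrt m}$. Summing $e^{-|h|/\sqrt m}$ over the other $n-1$ coordinates of $h$ contributes a factor at most $Cm^{(n-1)/2}$. The powers of $m$ cancel, leaving
$$\mathbb E\big[(\|\Delta_m\|+\sqrt m)\mathbf 1_{E_m}\big]\le C\sum_{z\sim z'}w(z,z')\,e^{-|z-z'|/\sqrt m}\,\mathbf 1\Big\{m<\frac n\gamma\|F(z)-F(z')\|\Big\}. \tag{11}$$

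**Step 4: All replanning times.** For $s>0$, we have $e^{-1/\sqrt s}\le24\psi(s)$ and $\sqrt2\,\psi(s)\le\psi(2s)\le4\psi(s)$. Take $s=m/|z-z'|^2$. For each pair, summing over powers of two gives
$$\sum_m e^{-|z-z'|/\sqrt m}\,\mathbf 1\Big\{m<\frac n\gamma\|F(z)-F(z')\|\Big\}\le C\psi(\Gamma(z,z')).$$
By (11) and (10), the sum in (9) is at most $C\beta$. This proves Theorem 2. □
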